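# Measure Propagation without Synchronization in Semi-Supervised Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Subramanya and Bilmes proved that measure propagation, an alternating minimization of a graph-regularized Kullback-Leibler objective, reaches the optimum when its two steps strictly alternate. We remove the alternation. Our main result bounds the total error of any asynchronous execution by how often its messages are reused. It follows that the unmodified updates converge almost surely under unbounded random delays of finite mean, and geometrically under exponential tails. No step size or strong convexity assumption is needed, and the moment condition is optimal. For adversarial delays we find two sharp boundaries. Convergence is guaranteed if there are two classes, or if the entropy weight is at least the largest weighted degree. It can fail with three classes, and it can fail if the degree condition is relaxed by any constant factor. Exchanging running averages restores convergence under all sublinear delays.

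## 1 Introduction

Graph-based *semi-supervised learning* (SSL) spreads a few labels over a large similarity graph. In *measure propagation* (MP) [1, 2, 3], each vertex carries two distributions over the classes. One is updated by a geometric mean over the neighbors and the other by an arithmetic mean. These updates perform *alternating minimization* (AM) on an objective $\mathcal C_2$. The main theorem of Subramanya and Bilmes [1, Theorem 3.1] states that AM reaches the infimum of $\mathcal C_2$. They ran the method on a graph with 120 million vertices.

That theorem requires one family of distributions to be frozen while the other is updated. A parallel implementation must therefore wait for its slowest processor twice per iteration, and no message may be late or lost. Without these barriers, a vertex combines values of different ages. The objective need not decrease, and the five-point argument behind the theorem no longer applies.

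We extend the theorem to asynchronous executions and determine where the extension stops.

(a) MP converges whenever each message is used at most once in conditional expectation, apart from a finite total excess (Theorem 3.1). This covers strict alternation, arbitrary fixed delays, and random delays, idle processors and lost messages with finite mean age (Theorem 3.5).

(b) MP converges under *every* schedule that eventually discards old information if there are two classes or the entropy weight dominates the degrees. Both conditions are sharp (Theorem 4.1).

(c) If vertices publish running averages, MP converges for any number of classes under arbitrary delays of order $o(t)$ (Theorem 4.2).

The contribution is theoretical, and we report no experiments.

## 2 Graph-based SSL with Stale Messages

Let $Y$ be a set of $K\ge2$ classes and $\triangle$ the probability simplex on $Y$. The graph has $m$ vertices and a symmetric weight matrix $\mathbf W\ge0$. Vertices $j\le l$ have labels $r_j\in\triangle$, and we put $r_j=0$ for $j>l$. Given $\mu>0$ and $\nu,\alpha\ge0$, set
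$$c_{ij}=\mu[\mathbf W+\alpha\mathbf I]_{ij},\quad d_i=\sum_jc_{ij},\quad \gamma_i=\nu+d_i,\quad a_{ij}=\frac{c_{ij}}{\gamma_i},\quad \kappa_j=d_j+\mathbf 1\{j\le l\}.$$
We assume $d_i>0$ for all $i$. The objective of [1] is
$$\mathcal C_2(\mathrm p,\mathrm q)=\sum_{j\le l}D_{KL}(r_j\|q_j)+\sum_{i,j}c_{ij}D_{KL}(p_i\|q_j)-\nu\sum_iH(p_i),\qquad \mathrm p,\mathrm q\in\triangle^m.$$
Its minimizers in $\mathrm p$ and in $\mathrm q$ are
$$P_i(\mathrm q)(y)=\frac{\prod_jq_j(y)^{a_{ij}}}{Z_i(\mathrm q)},\qquad Q_j(\mathrm p)=\frac{r_j+\sum_ic_{ij}p_i}{\kappa_j},$$
where $Z_i$ normalizes. After a $\mathrm q$-step, the objective is
$$\mathcal C_2(\mathrm p,Q(\mathrm p))=\sum_j\kappa_jH(Q_j(\mathrm p))-\sum_i\gamma_iH(p_i)-\sum_{j\le l}H(r_j),\tag{1}$$
which is continuous on $\triangle^m$.

The *message graph* has a $p$-node and a $q$-node for each vertex. It joins $p$-node $i$ to $q$-node $j$ when $c_{ij}>0$, and each edge gives two directed *links*. We write $x=(\mathrm p,\mathrm q)=(x_v)_v$, and $F_v$ for the update of node $v$, which depends only on the neighbors of $v$.

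Throughout, we assume that **$\nu>0$ or every component of the message graph contains a labeled $q$-node**. The start $x(0)$ is fixed and strictly positive.

A *schedule* gives, for every link $e=(u\to v)$ and time $t\ge1$, a probability vector $A_e(t,\cdot)$ on $\{0,\dots,t-1\}$. The execution is
$$\hat x_e(t)=\sum_{s<t}A_e(t,s)\,x_u(s),\qquad x_v(t)=F_v\big((\hat x_{u\to v}(t))_{u\sim v}\big).\tag{2}$$
The schedule is *pure* if $A_e(t,\cdot)$ is the point mass at $\max(t-\tau_e(t),0)$ for some *age* $\tau_e(t)\ge1$. Pure schedules are unmodified MP with stale inputs. A node idles, after its first update, by letting all its ages grow by one. Other schedules describe smoothed messages. Schedules may be random and may depend on the iterates. We let $(\mathcal F_s)$ be any filtration to which $x(s)$ is adapted.

AM is the case $\tau_e\equiv1$, $x(0)=(P(\mathrm q^{(0)}),\mathrm q^{(0)})$, for which $x(2n-1)=(\mathrm p^{(n)},\mathrm q^{(n)})$. Our standing assumption cannot be dropped for general starts. On an unlabeled component with $\nu=0$ and $\tau_e\equiv1$, two different constant values of $\mathrm p$ and $\mathrm q$ swap forever.

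We now relate this model to earlier work. The proofs in [1, 3] use the five-point property of Csiszár and Tusnády [4]. Léger and Aubin-Frankowski [5] showed that this property gives an $O(1/n)$ rate, and that a stronger version gives a geometric rate. These results require exact alternation.

Model (2) with pure schedules goes back to Chazan and Miranker [6]. Its classical theory uses monotonicity or contraction in a maximum norm [7]. We use that method for Theorem 4.1(a), and parts (b) and (c) show that it cannot cover MP in general.

For nonexpansive maps on a Hilbert space, Hannah and Yin [8] allow unbounded random delays. They use a step size determined by the delay law, bounded differences between the ages, and a tail condition such as $\sum_k\sqrt{k\Pr(\tau\ge k)}<\infty$. Wu et al. [9] avoid delay-dependent parameters by updating a uniformly random block from a consistent copy of the state. Delay-tolerant Bregman and EM methods [10, 11] also use a central copy. Here there is no central copy, and every link has its own age. Our proof balances the energy entering and leaving each node, an idea familiar from passivity analyses of delayed networks [12]. The work lies in finding an energy for which the MP updates already satisfy such a balance.

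## 3 Optimal Convergence of Asynchronous AM on $\mathcal C_2$

We show that the error of an execution is controlled by how heavily it uses each message. Take deterministic weights $\omega_t>0$ for $t\ge1$, and set $\omega_0=0$. The *load* of the message sent on link $e$ at time $s$ is
$$L_e(s)=\sum_{t>s}\omega_tA_e(t,s).$$
For a pure schedule and unit weights, this is the number of times the message is used.

**Theorem 3.1 (Convergence of Asynchronous AM).** *$\mathcal C_2$ has a unique minimizer $x^*$. Let $D(t)=\sum_vD_{KL}(x_v^*\|x_v(t))$. There are $\delta\in(0,1]$ and $C<\infty$, depending only on the instance and $x(0)$, such that for every schedule and all weights,*
$$\sum_{t\ge1}\omega_t\,\mathbb E D(t)\le C B,\qquad B=\max_e\sum_{s\ge0}\mathbb E\Big(\mathbb E[L_e(s)\mid\mathcal F_s]-(1+\delta)\omega_s\Big)_+.$$
*In particular, if $B<\infty$ for unit weights, then almost surely $x(t)\to x^*$ and $\mathcal C_2(\mathrm p(t),Q(\mathrm p(t)))\to\min\mathcal C_2$.*

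For AM with unit weights, $B=1$. Under our standing assumption, this recovers the convergence statement of [1].

The proof uses three lemmas. Call a class $y$ *live* in a component if $\nu>0$, or if $r_j(y)>0$ at some $q$-node of that component. Otherwise call it *dead*. Every component has a live class.

**Lemma 3.2 (Invariant Sets).** *There are $\varepsilon_v(y)\in(0,1/K]$ such that the sets*
$$X_v=\{x\in\triangle:x(y)\ge\varepsilon_v(y)\text{ for all live }y\}$$
*contain $x_v(0)$ and satisfy $F_v(\prod_{u\sim v}X_u)\subseteq X_v$.*

*Proof.* Fix a component and a live class $y$. For a sufficiently large $b$,
$$-\log F_v(x)(y)\le b+\sum_uT_{vu}\,(-\log x_u(y)),$$
where the rows of $T$ are as follows.

- At $p$-node $i$ the row is $(a_{ij})_j$, because $Z_i\le K$.
- At a $q$-node with $r_j(y)>0$ the row is zero, because $Q_j(y)\ge r_j(y)/\kappa_j$.
- At any other $q$-node it is $(c_{ij}/d_j)_i$, by concavity of the logarithm.

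The matrix $T$ is substochastic, and from every node one can reach a row with sum below one. Hence $h=\sum_{n\ge0}T^n\mathbf 1$ is finite and $h=\mathbf 1+Th\ge\mathbf 1$. Take $\varepsilon_v(y)=e^{-bh_v}$, with $b$ also exceeding $\log K$ and all $-\log x_v(0)(y)$. $\square$

Since the $X_v$ are convex, all iterates and all inputs in (2) stay in these sets. The updates also preserve the face on which dead classes have zero mass. Brouwer's theorem gives a fixed point $x^*$ whose support at each node is exactly the set of live classes.

We measure errors by ratios to $x^*$, so dead classes need a substitute denominator. In each component fix a live class $y_0$. Let $z(y)=y$ for live $y$ and $z(y)=y_0$ for dead $y$. Put
$$x_v^\circ(y)=x_v^*(z(y)),\quad r_j^\circ(y)=r_j(z(y)),\quad \rho_v(y)=\frac{x_v(y)}{x_v^\circ(y)},\quad \phi_y(\rho)=\begin{cases}\rho-1-\log\rho,&y\text{ live},\\ \rho,&y\text{ dead}.\end{cases}$$
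Each $\phi_y$ is convex and nonnegative. Write $\phi(\rho)$ for the vector $(\phi_y(\rho(y)))_y$. The fixed-point equations and $\sum_yx_v(y)=1$ give
$$p_i^\circ=\frac{\prod_j(q_j^\circ)^{a_{ij}}}{Z_i(\mathrm q^*)},\qquad \kappa_jq_j^\circ=r_j^\circ+\sum_ic_{ij}p_i^\circ,\qquad \langle x_v^\circ,\phi(\rho_v)\rangle=D_{KL}(x_v^*\|x_v).\tag{3}$$

In what follows, $\rho_i$ refers to a $p$-node and $\rho_j$ to a $q$-node. Define
$$\Gamma_i(\mathrm q)=\gamma_i\Big\langle p_i^\circ,\ \frac\nu{\gamma_i}+\sum_ja_{ij}\rho_j-\prod_j\rho_j^{a_{ij}}\Big\rangle.$$
The inequality of arithmetic and geometric means gives $\Gamma_i\ge0$. More precisely, for neighbors $j\ne j'$ of $i$ and every $y$,
$$\Gamma_i(\mathrm q)\ge\min(c_{ij},c_{ij'})\,p_i^\circ(y)\Big(\sqrt{\rho_j(y)}-\sqrt{\rho_{j'}(y)}\Big)^2.\tag{4}$$
To see this, move weight $\min(a_{ij},a_{ij'})$ from each of $\rho_j(y)$ and $\rho_{j'}(y)$ to $\sqrt{\rho_j(y)\rho_{j'}(y)}$. The geometric mean is unchanged, and the arithmetic mean falls by that weight times the square in (4).

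Let $\zeta_i=Z_i(\mathrm q)/Z_i(\mathrm q^*)$. By (3), $\zeta_i=\langle p_i^\circ,\prod_j\rho_j^{a_{ij}}\rangle$. Since $p_i^\circ=p_i^*$ when $\nu>0$,
$$\gamma_i\log\zeta_i\le\gamma_i(\zeta_i-1)=\sum_jc_{ij}\big(\langle p_i^\circ,\rho_j\rangle-1\big)-\Gamma_i(\mathrm q).\tag{5}$$

**Lemma 3.3.** *Any fixed point $x^*$ supported exactly on the live classes is the unique minimizer of $\mathcal C_2$.*

*Proof.* We have $G(\mathrm q):=\min_{\mathrm p}\mathcal C_2(\mathrm p,\mathrm q)=\sum_{j\le l}D_{KL}(r_j\|q_j)-\sum_i\gamma_i\log Z_i(\mathrm q)$. By (3), $\sum_ic_{ij}\langle p_i^\circ,\rho_j\rangle=\kappa_j-\langle r_j^\circ,\rho_j\rangle$. Summing (5) therefore gives
$$G(\mathrm q)-G(\mathrm q^*)\ge\sum_j\langle r_j^\circ,\phi(\rho_j)\rangle+\sum_i\Gamma_i(\mathrm q)\ge0.$$
Suppose $G(\mathrm q)=G(\mathrm q^*)$. If $\nu>0$, the vanishing of the $\Gamma_i$ forces every $\rho_j\equiv1$. If $\nu=0$ and $y$ is live, then $\rho_j(y)=1$ wherever $r_j(y)>0$, and (4) spreads this equality over the component. In both cases $\mathrm q=\mathrm q^*$. The unique minimizing $\mathrm p$ is then $P(\mathrm q^*)=\mathrm p^*$. $\square$

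Let $e$ be either link between $p$-node $i$ and $q$-node $j$, and let $u$ be its sender. The *energy* in class $y$ of a message $x$ on $e$ is
$$E_e(x;y)=c_{ij}\,p_i^\circ(y)\,\phi_y\big(x(y)/x_u^\circ(y)\big).$$
The next lemma replaces the five-point property. It concerns a single node, so different nodes need not agree on the state.

**Lemma 3.4 (Local Dissipation).** *Let node $v$ compute its value from arbitrary inputs in the sets $X_u$. Let $\mathrm{In}_v$ be the total energy of these inputs, and $\mathrm{Out}_v$ the total energy of the new value on the links leaving $v$. Then at $p$-node $i$ and $q$-node $j$, respectively,*
$$\mathrm{Out}_i+\nu D_{KL}(p_i^*\|p_i)+\Gamma_i\le\mathrm{In}_i,\qquad \mathrm{Out}_j+\langle r_j^\circ,\phi(\rho_j)\rangle\le\mathrm{In}_j,$$
*where $\Gamma_i$ is evaluated at the inputs.*

*Proof.* At a $p$-node, $\rho_i=\prod_j\rho_j^{a_{ij}}/\zeta_i$. By (5),
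$$\gamma_iD_{KL}(p_i^*\|p_i)=\gamma_i\log\zeta_i-\sum_jc_{ij}\langle p_i^*,\log\rho_j\rangle\le\sum_jc_{ij}\langle p_i^\circ,\phi(\rho_j)\rangle-\Gamma_i.$$
The last sum is $\mathrm{In}_i$, and $\mathrm{Out}_i=d_iD_{KL}(p_i^*\|p_i)$.

At a $q$-node, $\kappa_jq_j^\circ(y)\rho_j(y)=r_j(y)+\sum_ic_{ij}p_i^\circ(y)\rho_i(y)$. Hence
$$\kappa_jq_j^\circ(y)\,\phi_y(\rho_j(y))\le\sum_ic_{ij}p_i^\circ(y)\,\phi_y(\rho_i(y)).$$
For live $y$ this is Jensen's inequality with $\phi_y(1)=0$. For dead $y$ it is an equality. Sum over $y$ and expand $\kappa_jq_j^\circ$ by (3). $\square$

*Proof of Theorem 3.1.* Fix $\delta\in(0,1]$, to be chosen below, and assume $B<\infty$. Fix a finite horizon $N$ and abbreviate $[f]=\sum_{t=1}^N\omega_t\mathbb Ef(t)$. Constants implicit in $\lesssim$ depend only on the instance and $x(0)$, and in particular not on $\delta$ or $N$. For a link $e$ with sender $u$, put
$$O_e(y)=[E_e(x_u;y)],\qquad I_e(y)=[E_e(\hat x_e;y)],\qquad U_u(y)=[\phi_y(\rho_u(y))].$$
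Thus $O_e(y)$ is a fixed positive multiple of $U_u(y)$. Let $O=\sum_{e,y}O_e(y)$. By Lemma 3.2, all energies are at most a constant $C_0$, so $O<\infty$.

*Step 1: energy balance.* Convexity and conditioning on $\mathcal F_s$ give
$$I_e(y)\le\sum_{s<N}\mathbb E\Big(\mathbb E[L_e(s)\mid\mathcal F_s]\,E_e(x_u(s);y)\Big)\le(1+\delta)O_e(y)+C_0B.\tag{6}$$
Let $\sigma_e(y)\ge0$ be the difference between the two ends of (6). Summing Lemma 3.4 over nodes and times yields
$$\sum_{e,y}\sigma_e(y)+\nu\sum_{i,y}p_i^\circ(y)U_i(y)+\sum_{j,y}r_j^\circ(y)U_j(y)+\sum_i[\Gamma_i]\le S:=\delta O+C_1B,\tag{7}$$
where $C_1$ is $KC_0$ times the number of links. At a single node, Lemma 3.4 and (6) give
$$\sum_yU_v(y)\lesssim\sum_{u\sim v}\sum_yU_u(y)+S.\tag{8}$$

*Step 2: $O\lesssim S$.* If $\nu>0$, then (7) bounds $U$ at the $p$-nodes and (8) bounds it at the $q$-nodes.

Now let $\nu=0$, and fix a component and a class $y$. Some $q$-node has $r_j^\circ(y)>0$, and there $U_j(y)\lesssim S$ by (7). We propagate this bound. Suppose $q$-nodes $j,j'$ share a neighbor $i$. On the invariant sets, $\phi_y(\rho)$ is within constant factors of $(\sqrt\rho-\chi)^2$, where $\chi=1$ for live $y$ and $\chi=0$ for dead $y$. By (4), the inputs of $i$ satisfy
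$$\phi_y(\hat\rho_{j'}(y))\lesssim\phi_y(\hat\rho_j(y))+\Gamma_i$$
at every time. With (6) and (7), this gives
$$U_{j'}(y)\lesssim O_{j'\to i}(y)\le I_{j'\to i}(y)+\sigma_{j'\to i}(y)\lesssim I_{j\to i}(y)+S\lesssim U_j(y)+S.$$
By connectivity, $U_j(y)\lesssim S$ at all $q$-nodes. Then (8) covers the $p$-nodes.

*Step 3: choice of $\delta$.* We have shown that $O\le C_2(\delta O+C_1B)$ for a constant $C_2\ge1$. Take $\delta=1/(2C_2)$. By (3), $[D]\lesssim O\le2C_1C_2B$. Now let $N\to\infty$.

For unit weights and finite $B$, it follows that $\sum_tD(t)<\infty$ almost surely. Pinsker's inequality gives $x(t)\to x^*$, and (1) gives convergence of the objective. $\square$

We next apply the theorem to random delays. Say that a pure schedule has *age laws* $\pi_e$, probability distributions on $\{1,2,\dots\}$, if
$$\Pr(\tau_e(t)=k\mid\mathcal F_{t-k})=\pi_e(k)\qquad(1\le k<t).\tag{9}$$
No independence between links is required. Fixed delays satisfy (9), as do age vectors that are i.i.d. over time.

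Idle nodes and lost messages also fit. Suppose that at each integer time a link either receives a message with a newly drawn age or keeps its previous message. Let these choices be i.i.d. over time, with positive probability of receipt, and let them generate the filtration. The event $\{\tau_e(t)=k\}$ depends only on the choices at times $t-k+1,\dots,t$, so (9) holds.

**Theorem 3.5 (Random Delays).** *Consider a pure schedule with age laws $\pi_e$.*

*(a) If all mean ages are at most $\bar\tau<\infty$, then $\sum_{t\ge1}\mathbb ED(t)\le C\bar\tau$, and $x(t)\to x^*$ almost surely.*

*(b) If all $\pi_e$ have a finite moment of order $a+1$, where $a\ge0$, then $\sum_{t\ge1}t^a\,\mathbb ED(t)<\infty$.*

*(c) If $\lambda>0$ and $\sum_k\pi_e(k)e^{\lambda k}\le1+\delta$ for all $e$, then $\mathbb ED(t)=O(e^{-\lambda t})$. Such a $\lambda$ exists whenever the laws have exponential tails.*

*(d) On every instance with $F(x(0))\ne x^*$, the moment conditions in (a) and (b) cannot be weakened, and the linear dependence on $\bar\tau$ is optimal.*

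*Proof.* By (9),
$$\mathbb E[L_e(s)\mid\mathcal F_s]=\sum_k\pi_e(k)\omega_{s+k}\quad(s\ge1),\qquad \mathbb EL_e(0)=\sum_k\pi_e(k)(\omega_1+\dots+\omega_k).$$
Use $\omega_t=1$ for (a) and $\omega_t=e^{\lambda t}$ for (c). For (b), use $\omega_t=(t+t_0)^a$, with $t_0$ so large that $\sum_k\pi_e(k)(1+k/t_0)^a\le1+\delta$. In each case only $s=0$ contributes to $B$, and its contribution is finite. In (a) it is at most $\bar\tau$.

For (d), give all links a common age $\tau(t)$, drawn i.i.d. from any law. On the independent events $\{\tau(t)\ge t\}$ we have $x(t)=F(x(0))$. So $\mathbb ED(t)$ is at least a fixed positive multiple of $\Pr(\tau\ge t)$. This proves the claims about the sums. If the mean is infinite, the second Borel-Cantelli lemma shows that $x(t)$ returns to $F(x(0))$ infinitely often. $\square$

When $\nu>0$, the tolerated load has an explicit bound that does not depend on the graph size.

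**Theorem 3.6 (Explicit Constants).** *Let $\nu>0$, $\theta=\max_id_i/\gamma_i$ and $d=\sum_id_i$, and start from uniform distributions. Suppose that for every link, $\mathbb EL_e(0)\le B_0$ and $\mathbb E[L_e(s)\mid\mathcal F_s]\le M\omega_s$ for $s\ge1$, where $\theta M^2<1$. Then*
$$\sum_{t\ge1}\omega_t\,\mathbb E\sum_i\gamma_iD_{KL}(p_i^*\|p_i(t))\le\frac{B_0\,(l+(1+M)d)\log K}{1-\theta M^2}.$$

*Proof.* Let $V$ be the left side up to time $N$. Split $O=O^p+O^q$ by the type of sender. By (3), the initial energies sent by the two types are at most $d\log K$ and $(d+l)\log K$. Lemma 3.4 and the first inequality in (6) give
$$V\le MO^q+B_0(d+l)\log K,\qquad O^q\le MO^p+B_0d\log K,\qquad O^p\le\theta V.$$
Solve for $V$ and let $N\to\infty$. $\square$

## 4 Parallelism under Adversarial Delays

A scheduler may reuse precisely the worst messages. Following [7], call a pure schedule *totally asynchronous* if $t-\tau_e(t)\to\infty$ on every link.

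**Theorem 4.1 (Convergence under All Schedules).**

*(a) If $K=2$ or $\nu\ge\max_id_i$, then $x(t)\to x^*$ under every totally asynchronous schedule.*

*(b) For every $K\ge3$ and $\alpha>0$, there is a connected instance with $K$ classes, one-hot labels and $\nu>0$ that has the following property. From every positive start other than $x^*$, some pure schedule with bounded ages makes $x(t)$ fail to converge, and*
$$\limsup_t\mathcal C_2(\mathrm p(t),Q(\mathrm p(t)))>\min\mathcal C_2.$$

*(c) For every $\beta\in(0,1)$ and $\alpha>0$, there is such an instance, for some $K$, with $\nu\ge\beta\max_id_i$.*

Parts (b) and (c) are proved in Section 5.

*Proof of (a).* Let $K=2$. Work in one component and identify each distribution with its first coordinate. Put $\bar x_v=\limsup_tx_v(t)$. If class 2 is dead, then $\bar x\le x^*=\mathbf 1$. Otherwise $\bar x_v<1$ for all $v$ by Lemma 3.2. The map $F$ is a continuous nondecreasing self-map of the states with coordinates in $[0,1)$. Total asynchrony therefore gives $\bar x\le F(\bar x)$. Choose $x'\ge\bar x$ with coordinates in $(0,1)$. Theorem 3.1 with unit ages gives
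$$\bar x\le F^n(\bar x)\le F^n(x')\to x^*.$$
Exchanging the classes gives the matching lower bound.

Now let $\nu\ge\max_id_i$, so that $\theta=\max_id_i/\gamma_i\le1/2$. We use Hilbert's projective metric [13],
$$d_H(x,x')=\max_y\log\frac{x(y)}{x'(y)}-\min_y\log\frac{x(y)}{x'(y)}.$$
If all inputs of a $p$-node are within distance $R$ of their optimal values, its output is within $\theta R$.

Next let $\varepsilon=\min_{i,y}p_i^*(y)>0$, and suppose $d_H(p_i,p_i^*)\le R$. Since $\langle p_i^*,\rho_i\rangle=1$, we have $\min\rho_i\ge e^{-R}$ and
$$1\ge\big(\varepsilon+(1-\varepsilon)e^{-R}\big)\max\rho_i\ge e^{-(1-\varepsilon)R}\max\rho_i.$$
Each output ratio of a $q$-node is a convex combination of $1$ and its input ratios. Its output is thus within $(2-\varepsilon)R$ if all its inputs are within $R$.

Let $R_p,R_q$ be the upper limits of the largest distances to the optimum at the two types of node. They are finite by Lemma 3.2, and $R_p\le\theta R_q\le\theta(2-\varepsilon)R_p$. Both must vanish. $\square$

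Theorem 3.1 also provides a remedy for the remaining cases, because smoothing limits the load that a scheduler can place on any one value.

**Theorem 4.2 (Smoothed Messages).** *Let each node publish a smoothed value $\tilde x_u(t)$, and let the input on link $e=(u\to v)$ be $\tilde x_u(\max(t-\tau_e(t),0))$. Let $\delta$ be as in Theorem 3.1.*

*(a) If $\tilde x(t)=\frac1{t+1}\sum_{s=0}^tx(s)$, then for all ages with $\tau_e(t)=o(t)$,*
$$\sum_vD_{KL}(x_v^*\|\tilde x_v(t))=O(t^{-\delta/4}).$$

*(b) Suppose $\tilde x(0)=x(0)$ and $\tilde x(t)=(1-\eta)\tilde x(t-1)+\eta x(t)$. If all ages are at most $\bar\tau$ and $0<\eta\le\delta/(2\bar\tau)$, then $D(t)\to0$ geometrically.*

*Proof.* We fix the realized ages and treat the schedule as deterministic.

(a) Put $b=\delta/4$ and $\omega_t=t^{b-1}$. For large $t$, $A_e(t,s)\le(1+\delta/2)/t$. Every load is therefore finite, and for large $s$,
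$$L_e(s)\le(1+\delta/2)\sum_{t>s}t^{b-2}\le\frac{1+\delta/2}{1-\delta/4}\,\omega_s\le(1+\delta)\omega_s.$$
So $B<\infty$ and $\sum_{s=1}^tD(s)\le CBt^{1-b}$. Convexity of the divergence finishes the proof.

(b) Here $A_e(t,s)\le\eta(1-\eta)^{t-s-\bar\tau}$ for $s\ge1$, and $A_e(t,0)\le(1-\eta)^{t-\bar\tau}$. Take $\omega_t=e^{\lambda t}$. For $s\ge1$,
$$L_e(s)/\omega_s\le\eta(1-\eta)^{-\bar\tau}\sum_{k\ge1}\big((1-\eta)e^\lambda\big)^k.$$
As $\lambda\downarrow0$, the right side tends to $(1-\eta)^{1-\bar\tau}<(1-\eta\bar\tau)^{-1}\le1+\delta$. Also $L_e(0)$ is finite for small $\lambda$. Hence $B<\infty$ for some $\lambda>0$. $\square$

Part (b) is a delay-dependent step-size rule of the familiar kind [7, 8]. The rule in part (a) needs no knowledge of the delays or of the instance.

## 5 Non-Convergence Results

We prove Theorem 4.1(b) and (c). As in the linear theory of [6], the scheduler chooses among old values so that errors reinforce each other. We first reduce the task to a linear one, and then give two constructions.

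Represent a positive distribution by its logarithm in $\mathcal E=\mathbb R^Y/\mathbb R\mathbf 1$, equipped with any norm. For $\nu>0$, the partial derivatives at $x^*$ of the updates of $p$-node $i$ and $q$-node $j$ are
$$J_{ij}=a_{ij}\,\mathrm{Id},\qquad (J_{ji}u)(y)=\frac{c_{ij}p_i^*(y)}{\kappa_jq_j^*(y)}\big(u(y)-\langle p_i^*,u\rangle\big).\tag{10}$$

More generally, a *linear network* is a finite graph with a linear map $J_{vv'}$ on $\mathcal E$ for each link $v'\to v$. Fix a node $o$. A *formula* at $v$ is a finite tree of one of two forms:

- a leaf marked $0$, or, if $v=o$, a leaf marked $+$ or $-$;
- a *gate*, which has one formula at each neighbor of $v$ as its children.

Given $\eta\in\mathcal E$, the leaves take the values $0,\eta,-\eta$. A gate whose children have values $u_{v'}$ takes the value $\sum_{v'\sim v}J_{vv'}u_{v'}$. Each formula $\Phi$ thus defines a linear map. Let $\mathcal R_v(\eta)$ be the set of values of all formulas at $v$. These sets are symmetric about zero, and $\mathcal R_v\supseteq\sum_{v'\sim v}J_{vv'}\mathcal R_{v'}$.

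The network *amplifies* if some finite family of formulas at $o$ satisfies $\max_\Phi\|\Phi\eta\|>2\|\eta\|$ for all $\eta\ne0$. By compactness of the unit sphere, it suffices that $\mathcal R_o(\eta)$ be unbounded for every $\eta\ne0$. Amplification survives small changes of the maps. It also survives adding nodes and edges, since the new inputs can be leaves marked $0$.

**Lemma 5.1.** *Suppose $\nu>0$, the message graph is connected, and the network (10) amplifies. Then the instance has the property in Theorem 4.1(b).*

*Proof.* A pure schedule can evaluate a formula with the true updates $F_v$ at its gates and earlier iterates at its leaves. It evaluates one gate per time step, while all other nodes use age one.

Each $F_v$ is injective in each single argument on positive inputs. Since $x(0)\ne x^*$, Lemma 3.3 shows that some node has $x_v(1)\ne x_v(0)$. Pass these two values along a path to $o$, holding the other inputs fixed. This gives two distinct values $\xi,\xi'\in\mathcal E$ at $o$.

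Add to the amplifying family a formula with a gate at its root and exactly one signed leaf. Now proceed in phases. In each phase, choose a formula from the family and evaluate it twice. The first evaluation gives $\xi$ to the $+$ leaves and $\xi'$ to the $-$ leaves, and the second exchanges them. In both, a $0$ leaf receives the value of its node at the start of the phase. Choose the formula whose two outputs are farthest apart, and let these outputs be the next pair. They are distinct, because the added formula gives distinct outputs. Phases have bounded length, so the ages are bounded.

Suppose $x(t)\to x^*$. The updates are continuously differentiable, so the two outputs of $\Phi$ differ by $\Phi(\xi-\xi')+o(\|\xi-\xi'\|)$. The positive distance $\|\xi-\xi'\|$ then grows by a factor of at least $3/2$ in every late phase, a contradiction.

Any limit of $x(t)$ would be a positive fixed point by Lemma 3.2, hence $x^*$. So there is no limit. Finally, if the objective (1) tended to its minimum, compactness and uniqueness would give $\mathrm p(t)\to\mathrm p^*$, and then $\mathrm q(t)\to\mathrm q^*$. $\square$

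The next lemma lets us prescribe the optimum. A *design* consists of a connected bipartite graph on $V_1\cup V_2$ with weights $\bar c_{ij}$ and degrees $\bar d_v$, a number $\bar\nu>0$, and positive distributions $\bar p_i$ for $i\in V_1$. Its linear network is
$$J_{ij}=\frac{\bar c_{ij}}{\bar\nu+\bar d_i}\mathrm{Id},\qquad (J_{ji}u)(y)=\frac{\bar c_{ij}\bar p_i(y)}{\sum_k\bar c_{kj}\bar p_k(y)}\big(u(y)-\langle\bar p_i,u\rangle\big),\qquad i\in V_1,\ j\in V_2.$$

**Lemma 5.2.** *If a design amplifies, then for every $\alpha>0$ there is an instance with one-hot labels that satisfies the hypotheses of Lemma 5.1. Its ratio $\nu/\max_id_i$ can be made arbitrarily close to $\bar\nu/\max_v\bar d_v$.*

*Proof.* First take $\alpha=0$. For small $\sigma>0$, put $c_{ij}=\sigma\bar c_{ij}$ and $\nu=\sigma\bar\nu$. For each $i\in V_1$ and $y\in Y$, attach to $i$ a new vertex $(i,y)$, with one-hot label $\mathbf e_y$ and edge weight $\sigma b_{iy}$. All other vertices are unlabeled.

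On the component of the message graph containing the $p$-nodes of $V_1$, consider
$$p_i=\bar p_i,\qquad q_j=\frac{\sum_i\bar c_{ij}\bar p_i}{\bar d_j},\qquad q_{(i,y)}=\frac{\mathbf e_y+\sigma b_{iy}\bar p_i}{1+\sigma b_{iy}}.$$
The $q$-equations hold. Taking logarithms shows that the $p$-equations hold if
$$b_{iy}\log\Big(1+\frac1{\sigma b_{iy}\bar p_i(y)}\Big)=(\bar\nu+\bar d_i)\log\bar p_i(y)-\sum_j\bar c_{ij}\log q_j(y)+\Lambda$$
for a constant $\Lambda$. Choose $\Lambda$ to make all right sides positive. They do not depend on $\sigma$. The left side tends to zero as $b_{iy}\to0$. For fixed $b_{iy}>0$, it tends to infinity as $\sigma\to0$. So for small $\sigma$ there are arbitrarily small positive solutions $b_{iy}$.

By Lemma 3.3, applied to this component, the resulting point is the optimum there. The maps $J_{ji}$ in (10) equal those of the design, and
$$a_{ij}=\frac{\bar c_{ij}}{\bar\nu+\bar d_i+\sum_yb_{iy}}.$$
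The instance therefore amplifies when the $b_{iy}$ are small.

Now fix $\alpha>0$, set $\mathbf W=c/\mu$, and let $\mu\to0$. This adds $\mu\alpha\sum_iD_{KL}(p_i\|q_i)$ to the objective. The added term is nonnegative and tends to zero at the old minimizer, which is positive. By lower semicontinuity and uniqueness, the new minimizer tends to the old one. So do the maps (10) on the old links, and amplification persists for small $\mu$. The message graph is now connected. The claim about the ratio follows because the $b_{iy}$ and $\mu\alpha/\sigma$ are arbitrarily small. $\square$

*Three or More Classes (proof of Theorem 4.1(b)):* Let $Y=\{1,\dots,K\}$ and $n=K-1\ge2$. Start with a node $o\in V_2$. For each $y\le n$, attach a node $\mathsf a_y\in V_1$ to $o$. For each unordered pair of distinct $y,z\le n$, attach a path $o-\mathsf b_{yz}-\mathsf c_{yz}-\mathsf d_{yz}$. Give the nodes of $V_1$ the mass vectors
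$$\mathsf a_y:\ \mathbf e_y+\varepsilon^{-1}\mathbf e_K+\varepsilon\mathbf 1,\qquad \mathsf b_{yz}:\ \mathbf e_y+\mathbf e_z+2\mathbf e_K+\varepsilon\mathbf 1,\qquad \mathsf d_{yz}:\ 2\mathbf e_y+2\mathbf e_z+\varepsilon\mathbf 1.$$
Let $\bar p_i$ be the normalized mass vector of $i$, and give every edge at $i$ the total mass of $i$ as its weight.

The maps converge as $\varepsilon,\bar\nu\to0$; for the $J_{ji}$, this is because their entries are bounded rational functions of $\varepsilon$. It suffices to show that the limit network amplifies.

Represent $u\in\mathcal E$ with $u(K)=0$, and define
$$f_{yz}(u)=\tfrac12(u(y)-u(z)),\qquad g_{yz}(u)=\tfrac12(u(y)+u(z)).$$
The limit gates satisfy the following relations, with outputs on the left and inputs on the right:
$$u_{\mathsf a}=u_o,\qquad u_{\mathsf b}=\tfrac12(u_o+u_{\mathsf c}),\qquad u_{\mathsf d}=u_{\mathsf c},$$
$$n\,u_o(y)=u_{\mathsf a_y}(y)+\sum_{z\le n,\ z\ne y}(f_{yz}+\tfrac12g_{yz})(u_{\mathsf b_{yz}}),\tag{11}$$
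$$3(f+\lambda g)(u_{\mathsf c})=(f+2\lambda g)(u_{\mathsf b})+2f(u_{\mathsf d})\qquad(\lambda\in\mathbb R).\tag{12}$$
To check these, note that $u-\langle\bar p_{\mathsf b},u\rangle$ has limiting coordinates $f+g/2$, $-f+g/2$ and $-g/2$ in classes $y$, $z$ and $K$. For $\mathsf d$, the first two coordinates are $f$ and $-f$. The mass of class $K$ comes entirely from $\mathsf b$ at $\mathsf c$, and entirely from the $\mathsf a_y$ at $o$.

Suppose $\mathcal R_o(\eta)$ is bounded for some $\eta\ne0$. For $v\in\{o,\mathsf b,\mathsf c\}$, let $\psi_v(\lambda)$ be the average over ordered pairs $(y,z)$ of
$$\sup\{(f_{yz}+\lambda g_{yz})(u):u\in\mathcal R_{v_{yz}}(\eta)\},\qquad\text{where }o_{yz}=o.$$
These functions are finite, by (11) and $\frac12\mathcal R_{\mathsf c}\subseteq\mathcal R_{\mathsf b}$. They are convex and even, so $\psi_v(\lambda)\ge\psi_v(0)$. The inputs of a gate can be chosen independently, and $\mathcal R_{\mathsf a}\supseteq\mathcal R_o$ and $\mathcal R_{\mathsf d}\supseteq\mathcal R_{\mathsf c}$. Hence
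$$\begin{aligned}
n\psi_o(1)&\ge\psi_o(1)+(n-1)\psi_{\mathsf b}(\tfrac12),\\
n\psi_o(0)&\ge\psi_o(1)+\psi_{\mathsf b}(0)+(n-2)\psi_{\mathsf b}(\tfrac12),\\
3\psi_{\mathsf c}(\lambda)&\ge\psi_{\mathsf b}(2\lambda)+2\psi_{\mathsf c}(0),\\
2\psi_{\mathsf b}(\lambda)&\ge\psi_o(\lambda)+\psi_{\mathsf c}(\lambda).
\end{aligned}$$
The second inequality comes from half the difference of (11) for $y$ and for $z$.

The first two inequalities give
$$n\psi_o(0)\ge\psi_{\mathsf b}(0)+(n-1)\psi_{\mathsf b}(\tfrac12)\ge n\psi_{\mathsf b}(0).$$
The third gives $\psi_{\mathsf c}(0)\ge\psi_{\mathsf b}(0)$. The fourth, at $\lambda=0$, forces equality throughout:
$$\psi_o(0)=\psi_{\mathsf c}(0)=\psi_{\mathsf b}(0)=\psi_{\mathsf b}(\tfrac12)=:\psi_*.$$
Whenever $\psi_{\mathsf b}(\lambda)=\psi_*$, the fourth inequality gives $\psi_o(\lambda)=\psi_{\mathsf c}(\lambda)=\psi_*$. The third then gives $\psi_{\mathsf b}(2\lambda)=\psi_*$. Therefore $\psi_o(2^k)=\psi_*$ for all $k\ge0$, which forces every $g_{yz}$ to vanish on $\mathcal R_o$.

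But $\eta(y)\ne0$ for some $y\le n$. Sending $\eta$ through $\mathsf a_y$ alone puts $\eta(y)\mathbf e_y/n$ in $\mathcal R_o$, and $g_{yz}$ does not vanish there. This contradiction proves amplification, and Lemmas 5.1 and 5.2 apply. $\square$

*The Entropy Threshold (proof of Theorem 4.1(c)):* Choose a prime $k$ and a number $\beta'$ with $\beta<\beta'<(k-2)/(k+1)$. Let $Y$ be the affine plane $\mathbb F_k^2$, and let $V_1$ be its set of $k^2+k$ lines. Let $V_2$ have the same size, and join the two sides completely with unit weights. Put $\bar\nu=\beta'(k^2+k)$ and $\bar p_S\propto\mathbf 1_S+\varepsilon\mathbf 1$. Then $\bar\nu/\max_v\bar d_v=\beta'$. Fix any $o\in V_2$.

Again it suffices to treat the limit $\varepsilon\to0$. Put $\theta=1/(1+\beta')$. For $y\in S$, define $\ell_{y,S}(u)=u(y)-\frac1k\sum_{z\in S}u(z)$. A gate at a line returns $\theta$ times the average of its inputs. A gate in $V_2$ returns
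$$u(y)=\frac1{k+1}\sum_{S\ni y}\ell_{y,S}(u_S),$$
and this output satisfies
$$(k+1)\ell_{y,S}(u)=\ell_{y,S}(u_S)+\sum_{z\in S}\Big(\mathbf 1\{z=y\}-\frac1k\Big)\sum_{S'\ni z,\ S'\ne S}\ell_{z,S'}(u_{S'}).\tag{13}$$
Distinct lines meet in at most one point, so each input occurs at most once in (13).

Fix $\eta\ne0$. Let $\mathcal R$ be the set of values of formulas rooted at a gate in $V_2$. This symmetric set is the same at all nodes of $V_2$. It satisfies $\mathcal R\subseteq\mathcal R_o$ and $\theta\mathcal R\subseteq\mathcal R_S$.

Suppose $\mathcal R$ is bounded, and put
$$\Psi=\sum_S\sum_{y\in S}\sup_{u\in\mathcal R}\ell_{y,S}(u).$$
Sending $\eta$ through a single line on which it is not constant shows that $\Psi>0$. Now maximize each term of (13) separately over $\theta\mathcal R$, and sum over $(y,S)$. Each pair $(z,S')$ receives coefficient $1$ from the first term. It also receives $2(k-1)/k$ from each of the $k$ other lines through $z$. Hence
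$$\Psi\ge\theta\,\frac{2k-1}{k+1}\,\Psi>\Psi,$$
by the choice of $\beta'$. So $\mathcal R_o(\eta)$ is unbounded, and Lemmas 5.1 and 5.2 complete the proof. $\square$

These instances have specially chosen weights, and their schedules may deliver messages out of order. They show that Theorem 3.1 cannot be extended to all schedules, or even to all schedules with bounded ages. They do not indicate how often failure occurs on nearest-neighbor graphs.
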